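# Orientation freezing in the Champagne algorithm for MEG source reconstruction, and a convergent correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Champagne is an empirical Bayesian algorithm for MEG and EEG that learns a covariance matrix at every voxel, so that dipole orientations need not be known. Its updates never increase the cost function, but we show that they can stop rotating a dipole before its orientation is correct. For every lead-field with full-rank voxel blocks and almost every positive definite data covariance, a strict local minimum attracts a set of initializations of positive measure if and only if each of its voxel covariances is zero or invertible. Such a minimum is therefore almost never reached if it contains a dipole of fixed orientation.

The error need not vanish with the noise. Given enough sensors, at least as many voxels as sensors, and exact single-dipole data at high SNR, Champagne started from the identity retains at least as many sources as there are sensors, for almost every lead-field and dipole.

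A closed-form single-voxel step repairs the algorithm at the same order of cost per iteration. The corrected algorithm converges to a stationary point from every initialization. When the model fits the data covariance exactly, it converges to a global minimum, with an iteration bound that depends only on the number of sensors, the initial excess cost and the accuracy.

## Introduction

Magnetoencephalography (MEG) and electroencephalography (EEG) record the fields of neural currents whose positions and orientations are unknown. With $d_b$ sensors, $d_t$ time points and $d_s$ voxels, the measurements $B\in\mathbb R^{d_b\times d_t}$ are modeled as

$$B=\sum_{i=1}^{d_s}L_iS_i+\varepsilon. \tag{1}$$

Here $L_i\in\mathbb R^{d_b\times d_c}$ is the lead-field of voxel $i$, $S_i\in\mathbb R^{d_c\times d_t}$ is its current, and $\varepsilon$ is noise. Typically $d_c=2$ for MEG and $d_c=3$ for EEG. A dipole of fixed orientation corresponds to an $S_i$ of rank one.

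Wipf et al. (2010) introduced Champagne to deal with unknown orientations. It learns a full $d_c\times d_c$ prior covariance $\Gamma_i$ at each voxel, in place of scalar variances. They supported the method with two results. The updates never increase the cost, and in the noiseless limit, for sufficiently few uncorrelated dipoles, the only minimum of the cost reconstructs the sources perfectly. These results justify the algorithm only if the updates actually reach the minimum.

Related convergence analyses concern scalar variances. Wipf and Nagarajan (2008) pointed out that descent alone does not ensure convergence to a minimum. Hashemi et al. (2021) and Balaji et al. (2026) study the scalar rules as majorization-minimization schemes. Ollila et al. (2026) give scalar algorithms whose accumulation points are stationary, with rates whose constants depend on the lead-field and the noise level. In other settings, EM is known to be unable to leave the range of a singular initial covariance (e.g., Yang et al., 2024). That problem appears to be avoidable by choosing a positive definite initialization.

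We show that positive definite initialization does not protect Champagne. The update rotates a nearly singular $\Gamma_i$ at a speed bounded by a multiple of its small eigenvalues. Near a minimum it drives those eigenvalues to zero geometrically, so the orientation never forgets its initial value. This mechanism has no scalar counterpart.

The Modeling assumptions section fixes notation. The Algorithm derivation section obtains exact equations for the orientation and derives a corrected update. The Conditions for convergence section determines which strict minima Champagne can reach, shows that the reconstruction error can persist as the noise vanishes, and gives guarantees for the corrected algorithm. Proofs are in the appendices.

## Modeling assumptions

Throughout, each $L_i$ has full column rank and the assumed noise covariance $\Sigma_\varepsilon\succ0$ is fixed. Let $L=[L_1,\dots,L_{d_s}]$, let $\Gamma$ be block diagonal with blocks $\Gamma_i\succeq0$, and put $C_b=d_t^{-1}BB^T$. The cost function and the source estimate are

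$$\mathcal L(\Gamma)=\operatorname{tr}(C_b\Sigma_b^{-1})+\log|\Sigma_b|,\qquad \Sigma_b=\Sigma_\varepsilon+L\Gamma L^T,\qquad \hat S=\Gamma L^T\Sigma_b^{-1}B. \tag{2}$$

The sublevel sets of $\mathcal L$ are compact. Its gradient with respect to $\Gamma_i$ is $Z_i-Q_i$, where

$$Z_i=L_i^T\Sigma_b^{-1}L_i,\qquad Q_i=L_i^T\Sigma_b^{-1}C_b\Sigma_b^{-1}L_i .$$

We call $\Gamma$ *stationary* if it satisfies the first-order optimality conditions

$$Z_i-Q_i\succeq0,\qquad (Z_i-Q_i)\Gamma_i=0\qquad\text{for all } i. \tag{3}$$

Equivalently, $\kappa\le1$ and $z=q$, where

$$\kappa=\max_i\lambda_{\max}(Z_i^{-1}Q_i),\qquad z=\sum_i\operatorname{tr}(Z_i\Gamma_i)\le d_b,\qquad q=\sum_i\operatorname{tr}(Q_i\Gamma_i).$$

A set of voxels is *independent* if the columns of their lead-fields are jointly linearly independent. Matrices carry the Frobenius norm and derivatives carry the induced operator norm. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change from line to line.

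## Algorithm derivation

### The Champagne update

For $Z\succ0$ and $Q,Y\succeq0$, define

$$\mathcal T(Y;Z,Q)=Z^{-1/2}\big(Z^{1/2}YQYZ^{1/2}\big)^{1/2}Z^{-1/2}.$$

One pass through Eqs. (10), (11) and (16) of Wipf et al. (2010) replaces each $\Gamma_i$ by $\Gamma_i^+=\mathcal T(\Gamma_i;Z_i,Q_i)$. This is the unique positive semidefinite solution of

$$\Gamma_i^+Z_i\Gamma_i^+=\Gamma_iQ_i\Gamma_i. \tag{4}$$

We write $\Gamma^+=F(\Gamma)$. The map $F$ is continuous and commutes with changes of basis within each voxel. The range of $\Gamma_i^+$ lies in that of $\Gamma_i$.

Evaluating the auxiliary function of Wipf et al. (2010, Eq. (9)) at $\Gamma$ and $\Gamma^+$ gives

$$\mathcal L(\Gamma)-\mathcal L(\Gamma^+)\ \ge\ z+q-2\sum_i\operatorname{tr}(Z_i\Gamma_i^+)=\sum_i\operatorname{tr}\big[\Gamma_i^\dagger(\Gamma_i^+-\Gamma_i)Z_i(\Gamma_i^+-\Gamma_i)\big], \tag{5}$$

where $\dagger$ denotes the pseudoinverse. On a sublevel set the right side is at least $c\|\Gamma^+-\Gamma\|^2$. Every accumulation point of the iterates is therefore a fixed point, meaning that

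$$\Gamma_i(Z_i-Q_i)\Gamma_i=0\qquad\text{for all } i. \tag{6}$$

For $\Gamma_i=vv^T$, Eq. (6) is a single equation, which sets the amplitude. Eq. (3) contains $d_c-1$ further equations, which set the orientation.

### How the update moves an orientation

Drop the voxel index and split the $d_c$ coordinates into two groups. A covariance with invertible leading block has a unique factorization

$$\Gamma=N_\Theta\begin{bmatrix}A&0\\0&H\end{bmatrix}N_\Theta^T,\qquad N_\Theta=\begin{bmatrix}I&0\\ \Theta&I\end{bmatrix}. \tag{7}$$

We call $A$ the amplitude, $\Theta$ the orientation and $H$ the thickness. When $H=0$, the range of $\Gamma$ is the graph of $\Theta$.

Suppose that $\Gamma,Q\succ0$. Put $\bar Q=N_\Theta^TQN_\Theta$ and $\bar Z=N_{\Theta^+}^TZN_{\Theta^+}$. Write $\bar Q_{2|1}=\bar Q_{22}-\bar Q_{21}\bar Q_{11}^{-1}\bar Q_{12}$, and similarly for $\bar Z$. Factoring both sides of Eq. (4) as in Eq. (7), and using $N_\Theta N_{\Theta'}=N_{\Theta+\Theta'}$, gives

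$$\begin{aligned}
A^+&=\mathcal T(A;\bar Z_{11},\bar Q_{11}),\\
H^+&=\mathcal T(H;\bar Z_{2|1},\bar Q_{2|1}),\\
\Theta^+-\Theta&=H\,\bar Q_{21}\bar Q_{11}^{-1}A^{-1}-H^+\bar Z_{21}\bar Z_{11}^{-1}(A^+)^{-1}.
\end{aligned} \tag{8}$$

The amplitude and the thickness each follow a smaller Champagne update. The orientation moves only while there is thickness left.

### Restoring the missing equations

The cost can be minimized exactly over one block, as in the sequential schemes of Tipping and Faul (2003) and Liu et al. (2012). Put

$$V_i=Z_i^{-1}-\Gamma_i=\big[L_i^T(\Sigma_b-L_i\Gamma_iL_i^T)^{-1}L_i\big]^{-1}\succ0.$$

By the Woodbury identity, replacing $\Gamma_i$ by $Y$ changes the cost by

$$\log|Z_i(V_i+Y)|+\operatorname{tr}\big[Z_i^{-1}Q_iZ_i^{-1}(V_i+Y)^{-1}\big]-\operatorname{tr}(Z_i^{-1}Q_i). \tag{9}$$

This is a strongly convex function of $V_i^{1/2}(V_i+Y)^{-1}V_i^{1/2}\preceq I$. Its optimality conditions give the minimizer

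$$Y_i=V_i^{1/2}\big[V_i^{-1/2}Z_i^{-1}Q_iZ_i^{-1}V_i^{-1/2}-I\big]_+V_i^{1/2}, \tag{10}$$

where $[\cdot]_+$ sets negative eigenvalues to zero.

The *corrected algorithm* forms two candidates at each iteration and keeps the one with lower cost. The first is $F(\Gamma)$. The second applies Eq. (10) at the single voxel where it lowers the cost most. Both use the same $Z_i$ and $Q_i$, so an iteration still takes $O(d_sd_cd_b^2+d_b^3)$ operations.

## Conditions for convergence

### Which minima Champagne can reach

**Theorem 1.** Fix $L$ and $\Sigma_\varepsilon$. For almost every $C_b\succ0$, every strict local minimizer $\Gamma^*$ of $\mathcal L$ has the following properties.

1) If every $\Gamma_i^*$ is zero or invertible, then Champagne converges to $\Gamma^*$ from every initialization sufficiently close to it.

2) If some $\Gamma_i^*$ is nonzero and singular, then for almost every initialization, $\Gamma^*$ is not even an accumulation point of the iterates.

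3) In the second case, use the coordinates (7) at such a voxel, with the first group spanning the range of $\Gamma_i^*$. If two positive definite initializations sufficiently close to $\Gamma^*$ differ only in $\Theta_i$, then their orientations remain at least half as far apart at every iteration.

The proof is in Appendix B. The exceptional data are excluded from Properties 2 and 3 only to ensure that $\operatorname{range}\Gamma_i^*=\ker(Z_i-Q_i)$ at one voxel with a nonzero singular block. Replacing $L_i$ by $L_iT_i$ and starting at the identity is equivalent to starting at $T_iT_i^T$. Property 2 therefore also covers the identity initialization, for almost every choice of voxel bases.

Given the range condition, the proof of Properties 2 and 3 uses only three facts: $Z_i$ and $Q_i$ are analytic and positive definite, their difference is the gradient, and the update does not increase the cost. Eq. (4) is also used for multivariate variance components (Zhou et al., 2019) and multichannel audio separation (Sawada et al., 2013). The proof applies to any such model in which these hypotheses hold.

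The unreachable minima include those that Champagne was designed to find.

**Corollary 1.** Let $d_c\ge2$ and $1\le d_a<d_s$, and suppose that every $d_a+1$ voxels are independent. Let $M=\sum_{i\le d_a}L_iv_iv_i^TL_i^T$, with $v_i\ne0$, be the signal covariance of $d_a$ uncorrelated dipoles of fixed orientation. Fix $0<\nu<1$ and take $\Sigma_\varepsilon=\lambda I$ with $\lambda$ sufficiently small. Then the following hold for almost every $C_b$ in a neighborhood of $M+\nu\lambda I$.

1) Every global minimizer has rank-one blocks at the true voxels and zero blocks elsewhere.

2) For almost every initialization, the Champagne iterates satisfy $\lim_k\mathcal L(\Gamma^{(k)})>\min\mathcal L$.

The condition $\nu<1$ means that the assumed noise variance exceeds the true one by some fixed factor. The sample covariance of independent Gaussian observations from this model meets the conditions on $C_b$ with probability tending to one as $d_t\to\infty$.

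### The size of the error

Theorem 1 does not say how far from the minimum the algorithm stops. Consider a single dipole $S_1=vs^T$ with $\|s\|^2=d_t$, and put $b=L_1v$.

With noiseless data, each $Q_i$ has rank at most one. By Eq. (4), the first iteration then fixes every orientation permanently at that of the initial weighted minimum-norm estimate. One might expect any amount of noise to release the orientations, because it keeps all iterates invertible. The next result shows that it does not.

**Theorem 2.** Let $d_c\ge2$ and $d_s\ge d_b\ge2d_c$. Take $\Sigma_\varepsilon=\lambda I$ and $C_b=bb^T+\lambda I$, and start Champagne at $\Gamma^{(0)}=I$. For almost every $(L,v)$ there are $c,C,\lambda_0>0$ such that the following hold for all $0<\lambda<\lambda_0$ and all iterations $k\ge1$.

1) The source estimate satisfies $d_t^{-1/2}\|\hat S_1-S_1\|\ge\|v\|\sin\alpha-C\sqrt\lambda$, where $\alpha>0$ is the angle between $v$ and $L_1^T(LL^T)^{-1}b$.

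2) At least $d_b$ voxels have $\|\Gamma_i^{(k)}\|\ge c$.

3) The excess cost satisfies $\mathcal L(\Gamma^{(k)})-\min\mathcal L\ge(d_b-1)\log(1/\lambda)-C$.

The proof is in Appendix C. Here the model is exact, the noise level is known, and the true covariance is the only stationary point of the cost (see Eq. (16)). The failure is thus entirely due to the update.

### Guarantees for the corrected algorithm

**Theorem 3.** Run the corrected algorithm on any $C_b\succeq0$ from any initialization. Put $e_k=\mathcal L(\Gamma^{(k)})-\min\mathcal L$, and let $0<\delta\le1$.

1) The cost never increases, and the whole sequence $\Gamma^{(k)}$ converges to a stationary point.

2) Some iterate with $k\le4e_0/\delta^2$ has $\kappa\le1+\delta$ and $|\sqrt z-\sqrt q|\le\delta$.

3) Suppose that $C_b=\Sigma_\varepsilon+L\Gamma^\circ L^T$ for some block-diagonal $\Gamma^\circ\succeq0$. Then
$$e_k\le\delta\qquad\text{for all } k\ge d_b^2\,(400e_0+25/\delta).$$
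If, in addition, $\Gamma^\circ$ has $d_a<d_s$ nonzero blocks and every $d_a+1$ voxels are independent, then $\Gamma^{(k)}\to\Gamma^\circ$.

The proof is in Appendix D. Property 3 turns the unimodality result of Wipf and Nagarajan (2007) into a global rate. The lead-field, the number of voxels, the number of sources and the noise level enter the bounds only through $e_0$.

On the data of Theorem 2, $e_0=(d_b-1)\log(1/\lambda)+O(1)$. As $\lambda\to0$, the corrected algorithm therefore needs $O(d_b^3\log(1/\lambda)+d_b^2/\delta)$ iterations on a problem that the original update never solves.

## Conclusion

For generic data, the full-covariance Champagne update reaches a strict minimum with positive probability exactly when that minimum has no nonzero singular block. Its fast pruning removes the thickness that it needs in order to rotate a dipole. One exact voxel step per iteration is enough to restore convergence to a stationary point.

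These results are theoretical, and we have not measured the effect on recorded data. The negative results do not cover every data-dependent initialization, or implementations that regularize $\Gamma_i$ between iterations. The noise threshold in Theorem 2 depends on the lead-field. When the model does not fit $C_b$ exactly, Theorem 3 guarantees stationarity but not global optimality.

## Appendix A. Sensitivity of the matrix update

The map $\mathcal T$ is homogeneous of degree one in $Y$, and it is analytic where $Y,Z,Q\succ0$. It need not be differentiable at singular $Y$, so we cannot simply linearize at a sparse minimum.

Araki and Yamagami (1981) proved that $X\mapsto(X^TX)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. Applying this to $X=Q^{1/2}YZ^{1/2}$ gives

$$\|\partial_Y\mathcal T\|\le C,\qquad\|\partial_{(Z,Q)}\mathcal T\|\le C\|Y\| \tag{11}$$

for all $Y\succ0$, uniformly on compact sets of positive definite pairs $(Z,Q)$. Over many steps we need a sharper bound.

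**Lemma 1.** Let $0\prec Q_*\prec\rho^2Z_*$ with $\rho>0$. There are a neighborhood $\mathcal U$ of $(Z_*,Q_*)$ and a constant $C$ with the following property. For any fixed sequence $(Z_k,Q_k)\in\mathcal U$, the recursion $Y_{k+1}=\mathcal T(Y_k;Z_k,Q_k)$ satisfies, at every $Y_0\succ0$,

$$\|\partial Y_k/\partial Y_0\|\le C\rho^k,\qquad\|Y_k\|\le C\rho^k\|Y_0\|.$$

**Proof.** The second bound follows from the first by homogeneity. We prove the first by induction on the matrix size. Change basis so that $Z_*=I$, and choose $0<\rho_1<\rho_2<\rho$ with $Q_*\prec\rho_1^2I$.

*A monotone quantity.* For $Y\ne0$, put $\psi(Y)=\operatorname{tr}(Q_*Y)/\operatorname{tr}Y$ and $Y'=\mathcal T(Y;I,Q_*)$. Then $Y'^2=YQ_*Y$. The matrices $Y$ and $Y'$ have the same range, and we compute on that range. Apply Cauchy–Schwarz to the pairs $(Y^{1/2},Y^{-1/2}Y')$ and $(Q_*^{1/2}Y'^{1/2},Q_*^{1/2}YY'^{-1/2})$. This gives

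$$(\operatorname{tr}Y')^2\le\operatorname{tr}Y\,\operatorname{tr}(Q_*Y),\qquad[\operatorname{tr}(Q_*Y)]^2\le\operatorname{tr}(Q_*Y')\operatorname{tr}Y'.$$

Hence $\psi(Y')\ge\psi(Y)$. Equality forces $Y'=aY$ with $a^2=\psi(Y)$, so that $0<a<\rho_1$. Let $\mathcal E$ be the compact set of trace-one matrices $Y\succeq0$ for which equality holds.

*A local bound.* We claim that each $\bar Y\in\mathcal E$ has an integer $n\ge1$ such that $\|\partial Y_n/\partial Y_0\|\le\rho_2^n$, whenever $Y_0\succ0$ is near $\bar Y$ and $\mathcal U$ is small.

If $\bar Y$ is invertible, then $Q_*=a^2I$. The limiting map is multiplication by $a$, so $n=1$ works by continuity. This case includes matrix size one.

Otherwise, use Eq. (7) in an orthonormal basis adapted to the range of $\bar Y$. Fix $n$, and let $o(1)$ refer to shrinking the two neighborhoods. For $k\le n$ we have $(A_k,\Theta_k,H_k)=(a^k\bar A,0,0)+o(1)$. The coefficient pairs in the first two lines of Eq. (8) approach $(I,(Q_*)_{11})$ and $(I,(Q_*)_{2|1})$. The induction hypothesis applies to both with rate $\rho_1$.

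Let a dot denote the derivative along a unit perturbation of $Y_0$. By Eq. (11), all such derivatives are bounded for fixed $n$. Differentiating the second, third and first lines of Eq. (8), in that order, gives

$$\begin{aligned}
\|\dot H_k\|&\le C\rho_1^k+o(1),\\
\|\dot\Theta_k\|&\le C+C\sum_{j\le k}a^{-j}\|\dot H_j\|+o(1)\le C(\rho_1/a)^k+o(1),\\
\|\dot A_k\|&\le C\rho_1^k+C\sum_{j\le k}\rho_1^{k-j}a^j\|\dot\Theta_j\|\le C(k+1)\rho_1^k+o(1),
\end{aligned}$$

with $C$ independent of $n$. By Eq. (7),

$$\|\dot Y_n\|\le C\big(\|\dot A_n\|+a^n\|\dot\Theta_n\|+\|\dot H_n\|\big)+o(1)\le C(n+1)\rho_1^n+o(1).$$

Choosing $n$ large and then shrinking the neighborhoods proves the claim.

*Combining the bounds.* Cover $\mathcal E$ by finitely many of these open neighborhoods. Outside their union, a step with coefficients $(I,Q_*)$ raises $\psi$ by at least some $\beta>0$.

Given $\eta>0$, shrink $\mathcal U$ so that using the actual coefficients changes the resulting value of $\psi$ by at most $\eta$. Since $0<\psi<\rho_1^2$, the matrix $Y_j/\operatorname{tr}Y_j$ lies outside the union for at most $(\rho_1^2+\eta k)/\beta$ indices $j<k$.

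The derivatives are unchanged by rescaling $Y_j$. Divide the $k$ steps into consecutive runs, using the local bound when the current point is in the union and a single step otherwise. Eq. (11) controls the single steps and the last incomplete run. Thus

$$\|\partial Y_k/\partial Y_0\|\le C\rho_2^k\Lambda^{\eta k/\beta}$$

for some $\Lambda\ge1$ independent of $\eta$. Taking $\eta$ small completes the induction. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

We use standard facts about semialgebraic sets (Bochnak et al., 1998). They are finite unions of smooth cells, and semialgebraic maps do not increase dimension. When fibers have constant dimension, the dimensions of the fiber and the image add. In particular, a semialgebraic map from a set of dimension at most $D$ into $\mathbb R^D$ has finite fibers over almost every point.

We also use the fact that preimages of null sets are null under a smooth map whose derivative is surjective almost everywhere.

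**Lemma 2.** For almost every $C_b$, the stationary points give only finitely many matrices $\Sigma_b$, and every strict local minimizer satisfies $\operatorname{range}\Gamma_i^*=\ker(Z_i-Q_i)$ for all $i$.

**Proof.** Let $\mathcal K$ be the closed convex cone of matrices $L\Gamma L^T$, let $\mathcal K^*$ be its dual, and put $D=d_b(d_b+1)/2$. Consider

$$\mathcal N=\{(M,G)\in\mathcal K\times\mathcal K^*:\operatorname{tr}(MG)=0\}.$$

On this set, $M$ is the projection of $M-G$ onto $\mathcal K$. So $(M,G)\mapsto M-G$ is injective, and $\dim\mathcal N\le D$.

Let $\mathcal N'$ be the subset where $M$ lies on the relative boundary of $\mathcal K\cap G^\perp$. Over each $G$, its fiber has smaller dimension than that of $\mathcal N$. Hence $\dim\mathcal N'<D$.

A stationary point gives an element of $\mathcal N$, with $M=L\Gamma L^T$ and $G=\Sigma_b^{-1}-\Sigma_b^{-1}C_b\Sigma_b^{-1}$. The data are recovered by the polynomial map $C_b=\Sigma_b-\Sigma_bG\Sigma_b$, where $\Sigma_b=\Sigma_\varepsilon+M$. For almost every $C_b$, the fiber of this map is finite and misses $\mathcal N'$.

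The set $\mathcal K\cap G^\perp$ is the image of the cone $\{\Gamma:\operatorname{range}\Gamma_i\subseteq\ker(Z_i-Q_i)\text{ for all }i\}$, with $Z_i-Q_i=L_i^TGL_i$ held fixed. Linear maps carry relative interiors onto relative interiors. So some $\Gamma'$ with the same $\Sigma_b$ has equality in all these inclusions. The cost is constant on the segment from $\Gamma^*$ to $\Gamma'$, and strictness gives $\Gamma'=\Gamma^*$. ∎

**Proof of Theorem 1.** Take $C_b\succ0$ as in Lemma 2. Then every $Q_i$ is positive definite at every $\Gamma$.

*Step 1: nearby orbits stay nearby.* The point $\Gamma^*$ is fixed by $F$. Take an arbitrarily small closed ball on which it is the unique minimizer, and a smaller open ball that $F$ maps into the first. Let $\ell$ be the least cost on the shell between them. By descent, the part of the smaller ball where $\mathcal L<\ell$ is invariant.

Thus orbits starting sufficiently near $\Gamma^*$ stay in any prescribed neighborhood $U$. In particular, an orbit that accumulates at $\Gamma^*$ converges to it.

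*Step 2: Property 1.* By Lemma 2, $Z_i-Q_i\succ0$ near $\Gamma^*$ at voxels with $\Gamma_i^*=0$. The other blocks stay invertible. By Eq. (6), a nearby fixed point has $\Gamma_i=0$ at the former voxels and $Z_i=Q_i$ at the latter, so it is stationary. For small $U$, Lemma 2 shows that it has the same $\Sigma_b$ as $\Gamma^*$. By strictness it equals $\Gamma^*$. Since all accumulation points are fixed points, Property 1 follows.

*Step 3: perturbations grow slowly.* In each voxel, choose a basis in which $Z_i(\Gamma^*)=I$ and the first coordinates span the range of $\Gamma_i^*$. Eq. (3) gives $Q_i(\Gamma^*)=\operatorname{diag}(I,Q_i^\perp)$ with $Q_i^\perp\preceq I$.

Let $x=(A,\Theta,H)$ collect the coordinates (7) of all voxels. A zero block contributes only an $H_i$, and an invertible block only an $A_i$. These coordinates form a smooth chart near $\Gamma^*$.

Along a positive definite orbit in $U$, Eq. (11) gives $\|\dot x^+\|\le C\|\dot x\|$. Differentiating Eq. (8) then gives

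$$\begin{aligned}
\dot H_i^+&=J_i\dot H_i+O(\|H_i\|\,\|\dot x\|),\\
\dot\Theta_i^+&=\dot\Theta_i+O(\|\dot H_i\|)+O(\|H_i\|\,\|\dot x\|),\\
\dot A^+&=\mathcal J\dot A+O(\|\dot\Theta\|+\|\dot H\|)+o(1)\|\dot x\|.
\end{aligned} \tag{12}$$

Here $o(1)$ refers to shrinking $U$, and $J_i$ is $\partial_Y\mathcal T$ in the thickness update. The matrix $\mathcal J$ is the Jacobian at $\Gamma^*$ of $F$ restricted to the invariant set $\{\Theta=0,H=0\}$. That restriction is smooth, and its fixed point is stable by Step 1. So $\mathcal J$ has spectral radius at most one.

Fix $1<\mu_0<\mu_1<\mu$. Apart from a perturbation of norm $o(1)$, the linear system (12) is block triangular with bounded entries. Products of $n$ consecutive diagonal blocks have norm at most $C\mu_0^n$, by Lemma 1 in the case of the $J_i$. Products of the triangular matrices therefore have norm at most $C(n+1)^2\mu_0^n\le C'\mu_1^n$. The perturbation changes this bound to $C'(\mu_1+o(1))^n$. For small $U$, we obtain

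$$\|\dot x^{(k)}\|\le C\mu^k\|\dot x^{(0)}\|.$$

*Step 4: Property 3.* Let $\Gamma_i^*$ be nonzero and singular. Lemma 2 gives $Q_i^\perp\prec\rho^2I$ for some $\rho<1$. Choose $\mu$ in Step 3 so that $\rho\mu<1$. Lemma 1 gives $\|H_i^{(k)}\|\le C\rho^k\|H_i^{(0)}\|$.

Perturb only $\Theta_i^{(0)}$, at unit speed. Then $\dot H_i^{(0)}=0$, so Lemma 1 and the first line of Eq. (12) give

$$\|\dot H_i^{(k)}\|\le C\sum_{j<k}\rho^{k-1-j}\rho^j\mu^j\|H_i^{(0)}\|\le Ck(\rho\mu)^k\|H_i^{(0)}\|.$$

Summing the second line of Eq. (12) yields

$$\|\dot\Theta_i^{(k)}-\dot\Theta_i^{(0)}\|\le C\|H_i^{(0)}\|\qquad\text{for all } k.$$

On a small convex coordinate box about $\Gamma^*$, the right side is at most $1/2$. Integrating along a segment in $\Theta_i$ proves Property 3.

*Step 5: Property 2.* Within this box, fix all coordinates other than $\Theta_i$. By Property 3, at most one positive definite initialization in that slice converges to $\Gamma^*$. By Fubini's theorem, the Borel set $\mathcal B$ of all such initializations in the box is null.

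We now pull this set back, as in the saddle-avoidance argument of Lee et al. (2016). The map $F$ is an analytic self-map of the connected set $\{\Gamma\succ0\}$. As $t\to0$, the maps $\Gamma\mapsto F(t\Gamma)/t$ converge locally, together with their derivatives, to the blockwise map $\mathcal T(\,\cdot\,;Z_i(0),Q_i(0))$. This limit is a diffeomorphism, whose inverse is obtained by exchanging $Z_i(0)$ and $Q_i(0)$.

The Jacobian determinant of $F$ is therefore nonzero somewhere, and by analyticity almost everywhere. Hence $\bigcup_kF^{-k}(\mathcal B)$ is null. By Step 1, this union contains every positive definite initialization whose orbit accumulates at $\Gamma^*$. The singular initializations also form a null set. ∎

**Proof of Corollary 1.** First take $C_b=M+\nu\lambda I$. Put $\Sigma_0=M+\lambda I$, and let $\Pi$ be the orthogonal projector onto $\ker M$. As $\lambda\to0$,

$$\sqrt\lambda\,\Sigma_0^{-1/2}\to\Pi,\qquad\Sigma_0^{-1/2}C_b\Sigma_0^{-1/2}\to I-(1-\nu)\Pi.$$

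For a global minimizer, put $W=\Sigma_0^{-1/2}\Sigma_b\Sigma_0^{-1/2}$. Then $W\succeq\lambda\Sigma_0^{-1}\succeq\Pi$. The cost is at most that of the feasible covariance $\Sigma_0$. So $W$ stays in a compact set of positive definite matrices, and every limit point satisfies

$$\big[\operatorname{tr}W^{-1}+\log|W|-d_b\big]+(1-\nu)\operatorname{tr}\big[\Pi(I-W^{-1})\big]\le0.$$

Both terms are nonnegative, and the first vanishes only at $W=I$. Consequently $W\to I$, $\Sigma_b\to M$, and

$$\lambda(Z_i-Q_i)\to(1-\nu)L_i^T\Pi L_i.$$

By independence, this limit is positive definite at inactive voxels and has rank $d_c-1$ at active ones. For small $\lambda$, Eq. (3) forces the inactive blocks to vanish and the active blocks to have rank at most one. No active block vanishes, because $M$ has rank $d_a$.

These rank conclusions rest on open conditions. They persist for nearby $C_b$, since the set of global minimizers is upper semicontinuous in $C_b$. This proves Property 1.

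On the active voxels, $\Gamma\mapsto\Sigma_b$ is injective. For almost every nearby $C_b$, Lemma 2 thus shows that the global minimizers are finite in number, and hence strict. If the cost of the iterates tended to its minimum, one of these minimizers would be an accumulation point. Theorem 1 excludes this for almost every initialization. ∎

## Appendix C. Proof of Theorem 2

Put $m=d_b$, and write $F_\lambda$ and $\mathcal L_\lambda$ for the update and the cost. Both extend continuously to $\lambda=0$ wherever $L\Gamma L^T\succ0$. Define

$$P=(LL^T)^{-1},\qquad x_i=L_i^TPb,\qquad a_i=L_ix_i,\qquad\phi_i=(a_i^TPa_i)^{-1/4}a_i.$$

By Eq. (4), $\bar\Gamma=F_0(I)$ has $\bar\Gamma_i\propto x_ix_i^T$ and $L_i\bar\Gamma_iL_i^T=\phi_i\phi_i^T$.

Let $\mathcal R$ be the set of $\Gamma$ with blocks $\gamma_i\bar\Gamma_i$, where $\gamma_i\ge0$ and $\Sigma=\sum_i\gamma_i\phi_i\phi_i^T\succ0$. On this set, $F_0$ acts by

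$$\gamma_i^+=\gamma_i\sqrt{\kappa_i},\qquad\kappa_i=\frac{(\phi_i^T\Sigma^{-1}b)^2}{\phi_i^T\Sigma^{-1}\phi_i}. \tag{13}$$

**Lemma 3.** For almost every $(L,v)$, these quantities are well defined, $\alpha>0$, and the following hold.

(a) Any $m$ of the vectors $b,\phi_1,\dots,\phi_{d_s}$ are linearly independent.

(b) All $\kappa_i$ are nonzero at every point of the $F_0$-orbit of $\bar\Gamma$.

(c) All $\kappa_i$ are nonzero at every fixed point of $F_0$ in $\mathcal R$.

**Proof.** The matrix $L_1^TPL_1$ is rational in $L$, and it is not scalar when $L_1$ has rank one. It is therefore nonscalar almost everywhere, which gives $\alpha>0$.

*Reduction to generic $(b,\phi)$.* Up to nonzero row factors, the Jacobian of $(L,v)\mapsto(b,\phi)$ is rational. By Sard's theorem, it is surjective almost everywhere provided that the image has an interior point.

To produce such a point, start from any $P\succ0$ and nonzero vectors $\phi_i$, and set

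$$a_i=(\phi_i^TP\phi_i)^{1/2}\phi_i,\qquad b=\sum_ia_i,\qquad p=Pb.$$

Suppose that the $\phi_i$ are close to a common nonzero vector. Then $p^Ta_i>0$, and

$$W=P^{-1}-\sum_i\frac{a_ia_i^T}{p^Ta_i}$$

satisfies $Wp=0$. It is positive definite on $p^\perp$, because it is close to $P^{-1}-bb^T/(b^TPb)$.

Take $w_1$ to be a small positive multiple of $b-a_1(p^Tb)/(p^Ta_1)$, which lies in $p^\perp$. Since $d_s\ge m$, we can complete it to a decomposition $W=\sum_iw_iw_i^T$ with all $w_i\perp p$. Since $d_c\ge2$, we can choose $L_i$ with

$$L_iL_i^T=\frac{a_ia_i^T}{p^Ta_i}+w_iw_i^T.$$

Rank-deficient $L_i$ are allowed in this auxiliary construction. We then have $LL^T=P^{-1}$, $L_iL_i^Tp=a_i$ and $b\in\operatorname{range}L_1$. So $(b,\phi)$ is in the image.

The derivative of $b$ with respect to $P$ is surjective when $\phi_1,\dots,\phi_m$ form a basis and the other $\phi_i$ equal $\phi_1$. By analyticity it is surjective on a dense set, which meets the open set just considered. Hence the image has an interior point. It now suffices to prove (a)–(c) for almost every $(b,\phi)$, and (a) is immediate.

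*Proof of (b).* Absorb the weights into the vectors, so that Eq. (13) becomes the map $(b,\phi_i)\mapsto(b,\kappa_i^{1/4}\phi_i)$. Its Jacobian determinant is rational up to a nonzero factor. The map preserves $b$ and the directions of the $\phi_i$.

Fix generic directions and let $\|\phi_i\|\to0$ for $i>m$. In the coordinates $\log\|\phi_i\|^2$, the Jacobian tends to a block-triangular matrix with diagonal blocks $\frac12I_m$ and $I$. So the determinant is nonzero almost everywhere. Almost every orbit therefore avoids the null set on which some $\kappa_i$ vanishes.

*Proof of (c).* Fix a support $J$ and vectors $\phi_j$, $j\in J$, that span $\mathbb R^m$. Fixed points with this support have $\kappa_j=1$ for $j\in J$. They are the critical points of $\mathcal L_0$ in the positive weights $\gamma_J$.

Put $p=\Sigma^{-1}b$. On each smooth cell of the semialgebraic set of critical pairs $(b,\gamma_J)$, we have $d\mathcal L_0=2p^Tdb$. Hence $\sum_ldp_l\wedge db_l=0$ there. A subspace of $\mathbb R^{2m}$ on which this nondegenerate form vanishes has dimension at most $m$. The set of resulting pairs $(b,p)$ thus has dimension at most $m$.

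For almost every $b$, only finitely many vectors $p$ occur, and they are nonzero. For $i\notin J$, almost every $\phi_i$ is orthogonal to none of them. Fubini's theorem and a union over $J$ prove (c). ∎

**Proof of Theorem 2.** Fix $(L,v)$ as in Lemma 3. Constants below are independent of $\lambda$ and $k$.

*Step 1: a compact set of frozen configurations.* Let

$$\mathcal X=\{\Gamma\in\mathcal R:\mathcal L_0(\Gamma)\le\mathcal L_0(\bar\Gamma)+1\}.$$

Order the weights as $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$. Take a unit vector $w$ orthogonal to the $m-1$ vectors $\phi_i$ with the largest weights. By (a),

$$b^T\Sigma^{-1}b\ge\frac{(w^Tb)^2}{w^T\Sigma w}\ge\frac c{\gamma_{(m)}},\qquad|\Sigma|\ge c\,\gamma_{(1)}\gamma_{(m)}^{m-1}.$$

It follows that $c\le\gamma_{(m)}\le\gamma_{(1)}\le C$ on $\mathcal X$, and that $\mathcal X$ is compact.

Since $b=\sum_i\gamma_i(\phi_i^T\Sigma^{-1}b)\phi_i$, condition (a) also shows that at least $m$ weights survive Eq. (13). So $F_0(\mathcal X)\subset\mathcal R$. Passing to the limit in Eq. (5), $F_0$ strictly lowers the cost on $\mathcal X$ except at fixed points.

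*Step 2: few steps are exceptional.* Put $\hat x_i=x_i/\|x_i\|$ and $y_i=L_i^T\Sigma_b^{-1}b$. By (c), compactness and continuity, $\mathcal X$ has a compact neighborhood $\mathcal W$ with two properties for all small $\lambda$:

- $L\Gamma L^T\succeq cI$ on $\mathcal W$ and on $F_\lambda(\mathcal W)$.
- Each step from $\mathcal W$ either has $\min_i|\hat x_i^Ty_i|\ge c$ or lowers the cost by at least $c$.

The cost is uniformly bounded on these sets. So, while the orbit stays in $\mathcal W$, the bound $\min_i|\hat x_i^Ty_i|\ge c$ fails at most $n_0$ times, where $n_0$ is independent of $\lambda$. By (b) and continuity, we can reduce $c$ and $\lambda_0$ so that it does not fail at iterates $1,\dots,2n_0+2$.

*Step 3: rotation is controlled by thickness.* On $\mathcal W$, the matrices $Z_i$ and $Z_i^{-1}$ are bounded, and

$$Q_i=y_iy_i^T+\lambda L_i^T\Sigma_b^{-2}L_i.$$

Thus $c\lambda I\preceq Q_i\preceq CI$, and the second largest eigenvalue of $Q_i$ is at most $C\lambda$.

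Let $g_1\ge g_2$ be the two largest eigenvalues of $\Gamma_i$. Let $u$ be a leading unit eigenvector, and put $\omega=g_2/g_1$. Eq. (4) implies

$$g_1^+\ge cg_1\sqrt{u^TQ_iu},\qquad g_1^+g_2^+\le C\sqrt\lambda\,g_1g_2,\qquad\|(I-uu^T)\Gamma_i^+\|\le Cg_2.$$

The middle bound uses submultiplicativity of the product of the two largest singular values. Hence

$$\omega^+\le\frac{C\sqrt\lambda\,\omega}{u^TQ_iu},\qquad\sin\angle(u,u^+)\le\frac{C\omega}{\sqrt{u^TQ_iu}}. \tag{14}$$

*Step 4: the orbit never leaves.* The matrix square root is $\frac12$-Hölder, so $\Gamma^{(1)}=\bar\Gamma+O(\sqrt\lambda)$. Suppose that iterates $1,\dots,k$ lie in $\mathcal W$, with leading eigenvectors within a small fixed angle of the $\hat x_i$.

By Step 2, $u^TQ_iu\ge c$ except at up to $n_0$ iterates, all later than $2n_0+2$. At those iterates $u^TQ_iu\ge c\lambda$. For $j\le k+1$, Eq. (14) gives

$$\omega^{(j)}\le(C\sqrt\lambda)^j\quad(j\le2n_0+2),\qquad\omega^{(j)}\le(C\sqrt\lambda)^j\lambda^{-n_0}\quad(j>2n_0+2).$$

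The total rotation is therefore at most

$$C\sum_{j=1}^{2n_0+2}(C\sqrt\lambda)^j+C\sum_{j>2n_0+2}(C\sqrt\lambda)^j\lambda^{-n_0-1/2}=O(\sqrt\lambda).$$

So $\Gamma^{(k+1)}$ is within $O(\sqrt\lambda)$ of some $\Gamma'\in\mathcal R$. By descent and uniform continuity, $\mathcal L_0(\Gamma')\le\mathcal L_0(\bar\Gamma)+o(1)$, uniformly in $k$. For small $\lambda$ this gives $\Gamma'\in\mathcal X$ and $\Gamma^{(k+1)}\in\mathcal W$, which closes the induction.

*Step 5: conclusions.* Every iterate with $k\ge1$ is within $O(\sqrt\lambda)$ of $\mathcal X$. Thus $(I-\hat x_1\hat x_1^T)\Gamma_1^{(k)}=O(\sqrt\lambda)$, while $\Sigma_b^{-1}$ and $d_t^{-1/2}B$ are bounded. Projecting $\hat S_1-S_1$ orthogonally to $\hat x_1$ proves Property 1.

Property 2 follows from $\gamma_{(m)}\ge c$. For Property 3, the cost of the iterates is at least $-C$, whereas $\min\mathcal L=m+\log|C_b|=(m-1)\log\lambda+O(1)$. ∎

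## Appendix D. Proof of Theorem 3

Put $\Delta_k=e_k-e_{k+1}\ge0$. This is at least the decrease achieved by either candidate.

*Property 1.* We follow the finite-length method of Attouch et al. (2013). The iterates remain in a compact sublevel set, and

$$\|\Gamma^{(k+1)}-\Gamma^{(k)}\|^2\le C\Delta_k.$$

For a Champagne step this follows from Eq. (5). For a voxel step it follows from the strong convexity noted after Eq. (9), since the change of variables is bi-Lipschitz on the sublevel set.

Because $\Sigma_b\succeq\Sigma_\varepsilon$, the gradient has a Lipschitz constant $\beta$ on the feasible cone. Let $Y$ be the projection of $\Gamma^{(k)}-\beta^{-1}\nabla\mathcal L$ onto that cone. Put

$$h_i=\operatorname{tr}\big[(Z_i-Q_i)(\Gamma_i^{(k)}-Y_i)\big]\ge\beta\|\Gamma_i^{(k)}-Y_i\|^2.$$

Replacing block $i$ alone by $Y_i$ lowers the cost by at least $h_i/2$, so $h_i\le2\Delta_k$ for every $i$. Let $f$ be $\mathcal L$ extended by $+\infty$ outside the cone. The optimality condition for the projection now gives

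$$\|Y-\Gamma^{(k)}\|+\operatorname{dist}(0,\partial f(Y))\le C\sqrt{\Delta_k},\qquad|f(Y)-f(\Gamma^{(k)})|\le C\Delta_k.$$

Since $\Delta_k\to0$, every accumulation point is stationary. All accumulation points have the same cost $f_\infty$.

We use the inequality of Bolte et al. (2007, Theorem 3.1). If a subanalytic function is continuous on its closed domain, then near each critical point $\bar Y$ it satisfies $|f(Y)-f(\bar Y)|^\theta\le C\operatorname{dist}(0,\partial f(Y))$ for some $\theta<1$. By compactness, a single $\theta\in[\frac12,1)$ works near the whole accumulation set.

With $r_k=f(\Gamma^{(k)})-f_\infty$, we obtain $r_k^\theta\le C\sqrt{\Delta_k}$ for large $k$. If some $r_k$ is zero, the sequence is constant from then on. Otherwise,

$$\sqrt{\Delta_k}\le C\Delta_kr_k^{-\theta}\le C\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big).$$

The step lengths are summable, so the iterates converge.

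*Property 2.* The quantity $\operatorname{tr}(Z_i\Gamma_i^+)$ is the nuclear norm of $Q_i^{1/2}\Gamma_iZ_i^{1/2}$. It is therefore at most $[\operatorname{tr}(Q_i\Gamma_i)\operatorname{tr}(Z_i\Gamma_i)]^{1/2}$. By Eq. (5) and Cauchy–Schwarz, the Champagne candidate lowers the cost by at least $(\sqrt z-\sqrt q)^2$.

If $\kappa>1$, choose $i$ and $w$ with $Q_iw=\kappa Z_iw$ and $w^TZ_iw=1$. By Eq. (9), adding $(\kappa-1)ww^T$ to $\Gamma_i$ lowers the cost by $\kappa-1-\log\kappa$. Hence

$$\Delta_k\ge\max\Big\{\tfrac14\min\{(\kappa-1)_+,1\}^2,\ (\sqrt z-\sqrt q)^2\Big\}. \tag{15}$$

Each iterate that violates the stated conditions has $\Delta_k\ge\delta^2/4$. Since $\sum_k\Delta_k\le e_0$, Property 2 follows.

*Property 3.* Put $\tilde C=\Sigma_b^{-1/2}C_b\Sigma_b^{-1/2}$ and $u=\|\tilde C-I\|$. Since $C_b-\Sigma_b=L(\Gamma^\circ-\Gamma)L^T$,

$$u^2=\sum_i\operatorname{tr}\big[(Q_i-Z_i)(\Gamma_i^\circ-\Gamma_i)\big]\le(\kappa-1)_+\operatorname{tr}\tilde C+z-q. \tag{16}$$

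In particular, every stationary point has $\Sigma_b=C_b$.

We have $\operatorname{tr}\tilde C\le d_b+\sqrt{d_b}\,u$ and $z-q\le2\sqrt{d_b}\,|\sqrt z-\sqrt q|$. If $\Delta_k<1/4$, Eqs. (15) and (16) give $u^2\le2d_b\sqrt{\Delta_k}\,(2+u)$. Since $u^2/(2+u)$ is increasing,

$$\min\{u,\tfrac12\}^2\le5d_b\sqrt{\Delta_k}.$$

Also $e_k=\sum_j[t_j-\log(1+t_j)]$, where the $t_j$ are the eigenvalues of $\tilde C-I$. This is at most $u^2$ when $u\le\frac12$. Consequently,

$$e_k-e_{k+1}\ge\frac{\min\{e_k,1/4\}^2}{25d_b^2},$$

and the same bound holds trivially when $\Delta_k\ge1/4$. After at most $400d_b^2e_0$ iterations, $e_k\le1/4$. From then on, $1/e_k$ increases by at least $1/(25d_b^2)$ per iteration, unless $e_k=0$. This proves the rate.

Finally, any stationary point satisfies $L\Gamma L^T=L\Gamma^\circ L^T$. The range of each $L_i\Gamma_i$ therefore lies in the span of the active lead-fields. Independence forces $\Gamma_i=0$ at inactive voxels and $\Gamma_i=\Gamma_i^\circ$ at active ones. ∎
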